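# On the Flattening Effect of Weight Decay in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Score smoothing has been proposed as the reason why diffusion models generate new points on the data manifold. Chen (2026) established this mechanism for training data on a line and left curved manifolds open. In this work, we show that the mechanism fails to recover a curved manifold in the simplest case. For $n\ge7$ equally spaced points on a circle, we solve the small-noise limit of score matching over two-layer ReLU networks, with the full Gaussian loss and the true weight-decay cost, at every non-trivial loss level. The limit is explicit, and its kinks lie on chords between training points. Under the exact minimizer, the generated distribution has the inscribed polygon as its support and gives no mass to the vertices. A sample is therefore almost surely new and almost surely off the circle, and the support is the same at every regularization strength. The description of the support extends to an open set of non-uniform planar training sets and to flat tori in any ambient dimension.

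## 1 Introduction

A diffusion model that learns its empirical score function (ESF) exactly can only return training points. Chen (2026) proposed a variational explanation of why neural networks (NNs) do better: among the functions with score matching loss below $\epsilon$, a regularized network selects one of least non-smoothness. For equally spaced data on a line, Chen constructs a score whose non-smoothness is within a factor $1+8\sqrt\epsilon$ of the optimum when $\epsilon<0.015$. Its denoising dynamics collapses onto the line and fills the gaps between training points.

How far can this be pushed? On a line, joining the training points by segments is the same as recovering the manifold. Curvature separates the two. In an experiment with data on a circle, Chen (2026, Section 6.2) observed samples near a polygon. That could be an artifact of finite width or of training, and one might expect a stronger smoothness penalty to round the corners.

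We prove that the polygon is forced by the variational principle. Our contributions are the following:

1. For data on a circle, we find the optimal cost and the limiting score for every $\epsilon\in(0,2)$, which is the whole non-trivial range. We use the true multivariate weight-decay cost, whose analysis Chen leaves open, and determine the optimum to within a factor $1+O(\sqrt{t\log(1/t)})$ at noise level $t$.
2. We analyze the denoising dynamics of the *exact* minimizer. The output distribution has the inscribed polygon as its support and gives the circle probability zero. Every asymptotically optimal family of scores is attracted to the same polygon.
3. We show that the polygon persists under all sufficiently small planar perturbations of the training points when $\epsilon\le1/9$. We also treat tori of any dimension.

Section 2 sets up the problem, Section 3 solves it on the circle, and Section 4 studies the dynamics. Section 5 gives the extensions. Related works are discussed in Appendix A, and the full proofs are in Appendices C–G.

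**Notations.** We write $e(\phi)=(\cos\phi,\sin\phi)$, $\theta=\pi/n$ and $\delta_t=\sqrt{2t\log(1/t)}$. The vector $Z$ is standard Gaussian. For a planar training set, $P$ is the *boundary* of its convex hull and $\Delta(x)=\operatorname{dist}(x,P)$. Further conventions are in Appendix B.

## 2 Background

Let $X_0$ be uniform on a training set $\{y_k\}\subset\mathbb R^d$, and let $p_t$ be the density of $X_t=X_0+\sqrt t\,Z$. The ESF is $\nabla\log p_t$, and the score matching loss is

$$L_t[f]=t\,\mathbb E\,|f(X_t)-\nabla\log p_t(X_t)|^2. \tag{1}$$

Given score estimators $f_t$, the denoising dynamics (Song et al., 2021) solves

$$\tfrac{d}{dt}x_t=-\tfrac12 f_t(x_t) \tag{2}$$

backward from a time $t_0$ to $0$. When $x_0=\lim_{t\to0}x_t$ exists almost surely, we call its law $\hat p_0$.

By a *network* we mean a two-layer ReLU network of arbitrary width with a skip connection,

$$f(x)=Vx+v+\int_{\mathbb S^{d-1}\times[0,\infty)}(w\cdot x-c)_+\,d\nu(w,c), \tag{3}$$

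where $\nu$ is a finite $\mathbb R^d$-valued measure. Requiring $c\ge0$ loses nothing, because replacing $(w,c)$ by $(-w,-c)$ changes a neuron by an affine map.

The cost $R[f]$ is the infimum of the total variation of $\nu$ over all representations (3). It is the function-space cost of weight decay with unpenalized biases and skip connection (Savarese et al., 2019; Ongie et al., 2020; Zeno et al., 2023). For $d=1$ it equals Chen's penalty $\int|f''|$. For $d>1$, Chen uses a surrogate defined by restriction to lines. We study

$$r^*_{t,\epsilon}=\inf\{R[f]:L_t[f]\le\epsilon\}. \tag{4}$$

A larger $\epsilon$ means stronger regularization. For $d=2$ and $\epsilon\ge2$, the zero function is feasible.

## 3 Score smoothing on a circle

Let $n\ge7$ and $y_k=e(2k\theta)$ for $k\in\mathbb Z/n$. The line through $y_j$ and $y_{j+\ell}$ has unit normal $w_{j,\ell}=e((2j+\ell)\theta)$ and offset $\cos\ell\theta$. For $2\le\ell<n/2$, place one neuron on each such line:

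$$G_\ell(x)=\mu_\ell x-\sum_{j\in\mathbb Z/n}w_{j,\ell}\,(w_{j,\ell}\cdot x-\cos\ell\theta)_+ .$$

Here $\mu_\ell=\sum_{i=0}^{\ell}\cos\phi_i\,(\cos\phi_i-\cos\ell\theta)>0$, with $\phi_i=(\ell-2i)\theta$. This choice makes $G_\ell$ vanish at every training point.

If the two neurons with a kink at $y_0$ are counted as active, the Jacobian of $G_\ell$ at $y_0$ is $\mu_\ell I-\sum_ie(\phi_i)e(\phi_i)^\top=-\operatorname{diag}(a_\ell,b_\ell)$. Summing $\cos\phi_i$ and $\cos2\phi_i$ gives

$$a_\ell=\frac{\cos\ell\theta\,\sin(\ell+1)\theta}{\sin\theta},\qquad a_\ell-b_\ell=\frac{\sin2(\ell+1)\theta}{\sin2\theta}. \tag{5}$$

We use (5) to define $q_\ell=(a_\ell,b_\ell)$ for all $0\le\ell\le n-1$. Near a training point, $t\nabla\log p_t$ has Jacobian close to $-I$. This suggests the finite program

$$\rho=\min\Big\{\sum_\ell\rho_\ell:\ \rho_\ell\ge0,\ \Big|\sum_\ell\rho_\ell q_\ell-(1,1)\Big|^2\le\epsilon\Big\}. \tag{6}$$

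**Lemma 1.** *Let $\epsilon\in(0,2)$. Then (6) has a unique solution $(\rho_\ell)$. Put*

$$(a,b)=\sum_\ell\rho_\ell q_\ell,\qquad(\alpha,\beta)=(1-a,1-b),\qquad H_\ell=\alpha a_\ell+\beta b_\ell .$$

*Then $\alpha^2+\beta^2=\epsilon$ and $0<\alpha<\beta$. The set $\mathcal L$ of maximizers of $H_\ell$ consists of one integer or two consecutive integers in $[2,n/2)$, and $\rho_\ell=0$ for $\ell\notin\mathcal L$. If $\epsilon\le1/9$, exactly two weights are positive.*

Define $h_*=\sum_{\ell\in\mathcal L}\rho_\ell G_\ell$ and $\mu=\sum_{\ell\in\mathcal L}\rho_\ell\mu_\ell$. The network $h_*$ has at most $2n$ neurons, and it describes every near-minimizer of (4).

**Proposition 2.** *Let $n\ge7$ and $\epsilon\in(0,2)$. The zero set of $h_*$ is $P\cup\{0\}$. There are $C,t_1>0$ such that for all $t<t_1$:*

1. *Problem (4) has a unique minimizer $f_t^*$, and $|t\,r^*_{t,\epsilon}-n\rho|\le C\delta_t$.*
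2. *If $\eta\in[\delta_t,1]$, $L_t[f]\le\epsilon$ and $R[f]\le(1+\eta)r^*_{t,\epsilon}$, then*

$$|tf(x)-h_*(x)|\le C\big(\sqrt\eta\,\Delta(x)+\eta\big)\qquad\text{for all }x\in\mathbb R^2. \tag{7}$$

**Outline of proof** (full proof in Appendix D). *The loss controls the Gaussian averages of $tf$ and of its Jacobian around each training point. We find a linear functional of these averages that is large on every feasible network. Among single neurons of unit cost, it is maximized only on the chords with steps in $\mathcal L$, and it decreases linearly away from them. So nearly all the weight of a near-minimizer lies close to those chords. No chord crosses an open edge of $P$. Hence $tf$ is nearly affine on each edge, and it nearly vanishes at both ends.* $\square$

For example, if $n$ is even and $\epsilon\le1/9$, solving (6) gives $\mathcal L=\{n/2-2,\,n/2-1\}$ and

$$\lim_{t\to0}t\,r^*_{t,\epsilon}=n\Big(1-\sqrt{\epsilon\,(\cos^22\theta+4\sin^4\theta)}\Big).$$

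Thus the interpolation between *neighboring* points is produced by kinks that join almost *opposite* points.

## 4 Flattening effect on the denoising dynamics

We let $x_{t_0}$ have any everywhere positive density. This includes Chen's initialization $p_{t_0}$. It also includes the result of running (2) from Gaussian noise down to $t_0$ with a uniformly Lipschitz score.

**Theorem 3.** *Let $n\ge7$ and $\epsilon\in(0,2)$, and run (2) with the minimizers $f_t^*$. For every sufficiently small $t_0$, the limit $x_0$ exists almost surely, and:*

1. *the support of $\hat p_0$ is exactly the polygon $P$;*
2. *$\hat p_0(\{y_k\})=0$ for every $k$.*

*Moreover, let $f_t$ be any family of networks, measurable in $t$, with $L_t[f_t]\le\epsilon$ and $R[f_t]=(1+o(1))r^*_{t,\epsilon}$ as $t\to0$. For sufficiently small $t_0$, its dynamics satisfies $\Delta(x_t)\to0$ almost surely.*

**Outline of proof** (full proof in Appendix E). *In logarithmic time, (7) makes the dynamics a small perturbation of a gradient flow that is attracted to $P$. The terminal map is continuous near $P$ and winds once around it, which gives the first claim. For the second, the tangential contraction rate at a vertex is at most $b+o(1)$, with $b<1$. This is too slow to keep up with the error in (7). A trajectory that converges to a vertex from off the symmetry axis would therefore follow $h_*$. But $h_*$ turns it toward an edge, where it stops short of the vertex.* $\square$

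**Implication for manifold recovery.** The polygon meets the circle only at its vertices. Hence $\hat p_0$ has total variation distance $1$ from every distribution on the circle, and

$$d_{\mathrm{Hausdorff}}\big(\operatorname{supp}\hat p_0,\ \mathbb S^1\big)=1-\cos(\pi/n)\qquad\text{for every }\epsilon\in(0,2).$$

For two points on a line, Chen proves that the KL divergence from the uniform law on the segment to $\hat p_0$ is finite. On the circle, the corresponding divergence is infinite at every regularization strength.

## 5 Non-uniform data and higher dimension

The polygon is not a consequence of symmetry.

**Theorem 4.** *Let $n\ge7$ and $\epsilon\in(0,1/9]$. There is $r>0$ such that the following holds for every planar training set with $|y_k-e(2k\theta)|<r$ for all $k$. Problem (4) has a unique minimizer for small $t$. For sufficiently small $t_0$, its dynamics converges almost surely, and the support of $\hat p_0$ is exactly the polygon with vertices $y_k$.*

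This covers slightly uneven samples from a circle or a nearby ellipse, and it includes Chen's range $\epsilon<0.015$. The proof is in Appendix F.

Next, write $x=(x^1,\dots,x^m,x^0)\in(\mathbb R^2)^m\times\mathbb R^{d-2m}$. Consider the $n^m$ training points $(e(2k_1\theta),\dots,e(2k_m\theta),0)$ on a flat torus. For $m=1$ this is a circle in $\mathbb R^d$.

**Theorem 5.** *Let $n\ge7$ and $\epsilon\in(0,2m)$, and let $f_t^*$ be the planar minimizer at level $\epsilon/m$. For small $t$, the unique minimizer of (4) for the torus data is*

$$x\mapsto\big(f_t^*(x^1),\dots,f_t^*(x^m),-x^0/t\big).$$

*For small $t_0$ and $x_{t_0}\sim p_{t_0}$, the law $\hat p_0$ has support $P^m\times\{0\}$ and gives the torus probability zero.*

The proof is in Appendix G.

## 6 Conclusions and limitations

On a circle, minimum-cost score smoothing removes exact memorization and produces a set of the right dimension. That set is piecewise flat, and changing the regularization strength does not bend it. Subspace recovery therefore does not extend to exact manifold recovery within this variational model.

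As in Chen's theory, we fit each noise level separately and let $t\to0$ with the training set fixed. Our constants depend on $n$ and $\epsilon$. The results do not cover early stopping, weights shared across times, or the implicit bias of a training algorithm, and we report no experiments. We do not treat $n\le6$ or determine how the mass is spread along the edges. In Theorem 4 we do not exclude atoms at the vertices.

## References

- Chen, Z. (2026). On the interpolation effect of score smoothing in diffusion models. *ICLR*. arXiv:2502.19499.
- Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*.
- Ergen, T. and Pilanci, M. (2021). Convex geometry and duality of over-parameterized neural networks. *JMLR*.
- Farghly, T. et al. (2025). Diffusion models and the manifold hypothesis: Log-domain smoothing is geometry adaptive.
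- He, Y., Qiu, Y. and Tao, M. (2026). Diffusion model's generalization can be characterized by inductive biases toward a data-dependent ridge manifold. arXiv:2602.06021.
- Ongie, G., Willett, R., Soudry, D. and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*.
- Pilanci, M. (2024). From complexity to clarity: Analytical expressions of deep neural network weights via Clifford algebra and convexity. *TMLR*.
- Savarese, P., Evron, I., Soudry, D. and Srebro, N. (2019). How do infinite width bounded norm networks look in function space? *COLT*.
- Scarvelis, C., Sáez de Ocáriz Borde, H. and Solomon, J. (2023). Closed-form diffusion models. arXiv:2310.12395.
- Song, Y. et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*.
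- Zeno, C., Ongie, G., Blumenfeld, Y., Weinberger, N. and Soudry, D. (2023). How do minimum-norm shallow denoisers look in function space? *NeurIPS*. arXiv:2311.06748.
- Zeno, C., Manor, H., Ongie, G., Weinberger, N., Michaeli, T. and Soudry, D. (2025). When diffusion models memorize: Inductive biases in probability flow of minimum-norm shallow neural nets. *ICML*. arXiv:2506.19031.

## A Related works

### A.1 Minimum-cost scores and denoisers

The constrained formulation of (4) and the empirical observation of polygons are due to Chen (2026). The closest results with the true multivariate cost are those of Zeno et al. (2023, 2025). They replace the Gaussian loss by exact interpolation on small balls. They find minimizers for collinear data, obtuse rays, orthogonal data and certain simplices, including the equilateral triangle, and analyze several of the resulting flows. They also identify the alignment of neurons with edges and faces between training points. Our results keep the Gaussian loss, cover all non-trivial loss levels, and allow arbitrarily many points on a fixed curved manifold.

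### A.2 Score smoothing and manifold data

Scarvelis et al. (2023) and Farghly et al. (2025) study prescribed smoothings of the ESF. The latter show that such smoothing acts tangentially to the data manifold. He et al. (2026) bound the distance of samples to a log-density ridge in terms of the training error, and observe edge-like and bent structures. These works do not identify the support selected by weight decay.

### A.3 Proof techniques

Convex duality for two-layer networks is developed by Ergen and Pilanci (2021). Optimal kinks through training points appear, for finite-sample problems, in Pilanci (2024). Deducing stability from a non-degenerate dual certificate is standard in sparse recovery (Duval and Peyré, 2015). The bound on path length in Lemma 9 is a perturbed form of the classical Łojasiewicz argument.

## B Additional notations

Matrices carry the Frobenius inner product and norm. Constants in $O(\cdot)$, and constants called $C$ or $c_1$, are positive and may change between lines. They depend only on the training set and $\epsilon$.

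For a network (3), we use the version $\nabla f(x)=V+\int\mathbf 1\{w\cdot x>c\}\,d\nu\,w^\top$ of the Jacobian. It integrates to $f$ along every segment.

## C Proof of Lemma 1

Put $\chi_\ell=(2\ell+1)\theta$. Then (5) is equivalent to

$$q_\ell=\tfrac12\Big(1+\frac{\sin\chi_\ell}{\sin\theta},\ 1-\frac{\cos\chi_\ell}{\cos\theta}\Big).$$

The program is feasible, because $(1,1)$ is a positive combination of $q_0=(1,0)$ and $q_{n-2}=(-\cos2\theta,2\sin^2\theta)$. Also $\rho>0$, since $\epsilon<2$.

Let $Q$ be the convex hull of the $q_\ell$. It contains $q_{n-1}=0$. No point of $\rho Q$ is at distance less than $\sqrt\epsilon$ from $(1,1)$, since such a point could be scaled down. So for any solution, $(a,b)$ is the unique point of $\rho Q$ nearest to $(1,1)$, and $\alpha^2+\beta^2=\epsilon$.

It follows that $(a,b)$ maximizes $q\mapsto(\alpha,\beta)\cdot q$ on $\rho Q$. The weights are therefore supported on $\mathcal L$. With $H=\max_\ell H_\ell\ge0$, we get $\alpha+\beta=\rho H+\epsilon>0$.

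Write $(\alpha/\sin\theta,\ \beta/\cos\theta)=T(\sin\chi,-\cos\chi)$ with $T>0$. Then

$$H_\ell=\tfrac12(\alpha+\beta)+\tfrac12T\cos(\chi_\ell-\chi). \tag{8}$$

So $\mathcal L$ consists of the one or two indices with $|\chi_\ell-\chi|\le\theta$ modulo $2\pi$. Since $\alpha+\beta=-T\cos(\chi+\theta)>0$, we may take $\chi+\theta\in(\pi/2,3\pi/2)$. The identity $\beta-\alpha=a-b$ reads

$$-T\cos(\chi-\theta)=\sum_{\ell\in\mathcal L}\rho_\ell\,\frac{\sin(\chi_\ell+\theta)}{\sin2\theta},\qquad\chi_\ell+\theta\in[\chi,\chi+2\theta].$$

If $\chi\le\pi/2+\theta$, the left side is non-positive and the right side is positive, because $3\theta<\pi/2$. If $\chi\ge\pi$, the left side is positive and the right side is non-positive. Hence $\chi\in(\pi/2+\theta,\pi)$, which gives $0<\alpha<\beta$. For $\ell\in\mathcal L$ it also gives $\chi_\ell\in(\pi/2,\pi+\theta)$, so $2\le\ell<n/2$.

For these $\ell$ we have $a_\ell>0$, and the slopes $b_\ell/a_\ell=\tan\ell\theta\,\tan\theta$ are positive and distinct. So $H>0$ and the weights are unique.

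Finally, if $\epsilon\le1/9$, then $2/3<b<b/a<1$. With $j=n-2\ell$, the slope of $q_\ell$ is $\tan\theta/\tan(j\theta/2)$. This is at least $1$ for $j\le2$ and less than $2/3$ for $j\ge3$. So two weights must be positive. $\square$

## D Proof of Proposition 2

We first prove a general stability lemma, which is also used for Theorem 4. We then check its hypotheses on the circle.

### D.1 Certified chord networks

Let $y_0,\dots,y_{n-1}$ be the vertices of a convex polygon in cyclic order, and let $\mathcal L$ be as in Lemma 1.

For $\ell\in\mathcal L$, the *chord* from $j$ to $j+\ell$ is the line through $y_j$ and $y_{j+\ell}$. We write it as $\gamma=(w_\gamma,c_\gamma)$ with $|w_\gamma|=1$. It is oriented so that $w_\gamma\cdot y_k\ge c_\gamma$ exactly for $k\in S_\gamma=\{j,\dots,j+\ell\}$. We say that it *ends* at $j+\ell$. Let $\Gamma$ be the set of these chords, and assume $c_0=\min_\gamma c_\gamma>0$.

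A *chord network* and its Jacobians at the training points are

$$h(x)=Vx+v+\sum_{\gamma\in\Gamma}\nu_\gamma(w_\gamma\cdot x-c_\gamma)_+,\qquad J_k(h)=V+\sum_{\gamma:\,k\in S_\gamma}\nu_\gamma w_\gamma^\top .$$

No chord meets an open edge of $P$, so $h$ is affine on each edge.

Given vectors $\zeta_k$ and matrices $M_k$, define

$$\Lambda(u,J)=\sum_k\big(\zeta_k\cdot u_k-\langle M_k,J_k\rangle\big),\qquad g_S(w,c)=\sum_{k\in S}\big(M_kw-(w\cdot y_k-c)\zeta_k\big).$$

For a chord network, $\Lambda(h)$ denotes the value at $u_k=h(y_k)$ and $J_k=J_k(h)$.

Let $(w,c)$, with $|w|=1$, be a line that avoids the training set. Put $S(w,c)=\{k:w\cdot y_k>c\}$ and $g(w,c)=g_{S(w,c)}(w,c)$. On the values and Jacobians of the neuron $-\omega(w\cdot x-c)_+$, the functional $\Lambda$ equals $\omega\cdot g(w,c)$. Set $D(w,c)=\min(1,|(w,c)-\gamma|)$ if $S(w,c)=S_\gamma$ for some $\gamma\in\Gamma$, and $D(w,c)=1$ otherwise.

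**Definition 6.** Let $h_*$ be a chord network with linear part $V_*$ and coefficients $\nu_\gamma=-\rho_\gamma\omega_\gamma$, where $\rho_\gamma\ge0$, $|\omega_\gamma|=1$ and $B=\sum_\gamma\rho_\gamma>0$. Put $M_k=I+J_k(h_*)$. We call $h_*$ *certified* if there are vectors $\zeta_k$ and numbers $H,\kappa>0$ such that:

- (i) $h_*(y_k)=0$ for all $k$, and $\sum_k\|M_k\|^2=n\epsilon$;
- (ii) $\Lambda$ vanishes on affine maps, and $g_{S_\gamma}(\gamma)=H\omega_\gamma$ for all $\gamma\in\Gamma$;
- (iii) $|g(w,c)|\le H-\kappa D(w,c)$ whenever $c\ge-\kappa$;
- (iv) the vectors $\omega_\gamma$ of the chords ending at any one index are linearly independent.

By (ii), $g(-w,-c)=g(w,c)$, so (iii) gives $|g|\le H$ for all $c$. By (i) and (ii),

$$\Lambda(h_*)=\sum_k\langle M_k,I-M_k\rangle=HB. \tag{9}$$

Expanding squares then gives, for all $u$ and $J$,

$$\Lambda(u,J)=HB+\sum_k\zeta_k\cdot u_k+\tfrac12\sum_k\|J_k-J_k(h_*)\|^2+\tfrac12\Big(n\epsilon-\sum_k\|I+J_k\|^2\Big). \tag{10}$$

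**Lemma 7.** *Under (iv), the linear map $h\mapsto(h(y_k),J_k(h))_k$ is injective on chord networks with $\nu_\gamma\in\mathbb R\omega_\gamma$ for all $\gamma$.*

*Proof.* Along the edge from $y_k$ to $y_{k+1}$,

$$h(y_{k+1})-h(y_k)=\Big(J_k(h)-\sum_{\gamma\text{ ends at }k}\nu_\gamma w_\gamma^\top\Big)(y_{k+1}-y_k).$$

In this sum, $w_\gamma\cdot(y_{k+1}-y_k)<0$. If all values and Jacobians vanish, (iv) forces every $\nu_\gamma$ to vanish. Then $V=0$ and $v=0$. $\square$

**Lemma 8.** *Let $h_*$ be certified. Then claims 1 and 2 of Proposition 2 hold with $B$ in place of $n\rho$. The minimizer has loss exactly $\epsilon$ and is equivariant under the orthogonal symmetries of the training set. It is continuous in $(t,x)$, and Lipschitz in $x$ locally uniformly in $t$.*

*Moreover, for $f$ as in claim 2, $h=tf$ and $|x|\le2$,*

$$\nabla h(x)=V_*-\sum_\gamma m_\gamma(x)\,\omega_\gamma w_\gamma^\top+O(\sqrt\eta), \tag{11}$$

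*where*

$$0\le m_\gamma(x)\le\rho_\gamma,\qquad\big|m_\gamma(x)-\rho_\gamma\mathbf 1\{w_\gamma\cdot x>c_\gamma\}\big|\le C\sqrt\eta+\frac{C\eta}{|w_\gamma\cdot x-c_\gamma|}. \tag{12}$$

*Proof.* Define

$$L_t^\circ[h]=\frac1n\sum_k\mathbb E\big|t^{-1/2}h(y_k+\sqrt tZ)+Z\big|^2 .$$

We have $t\nabla\log p_t(X_t)=\mathbb E[X_0|X_t]-X_t$. Orthogonality of conditional expectation gives the identity of Vincent (2011),

$$L_t^\circ[tf]=L_t[f]+t^{-1}\,\mathbb E\big|\mathbb E[X_0|X_t]-X_0\big|^2 .$$

The last term is exponentially small in $1/t$, by comparison with the estimator that returns the nearest training point.

**Step 1: upper bound.** Let $\delta=\delta_t$, and replace each $c_\gamma$ in $h_*$ by $c_\gamma-\delta$. The resulting network $h^\delta$ has values $O(\delta)$ at the training points.

Fix scalar finite networks $\varphi_k$ with $\varphi_k(y_j)=\mathbf 1\{j=k\}$ and no kink through a training point. Piecewise linear interpolation along a generic direction provides them. Put $\bar h=h^\delta-\sum_kh^\delta(y_k)\varphi_k$.

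Then $R[\bar h]\le B+O(\delta)$ and $\bar h$ is $O(1)$-Lipschitz. On the ball of radius $\delta$ around $y_k$, it equals $(M_k-I+O(\delta))(x-y_k)$. The complement of that ball contributes little to the loss, since

$$\mathbb E\big[|Z|^2;\ \sqrt t|Z|>\delta\big]=(\delta^2/t+2)e^{-\delta^2/2t}=O(\delta^2).$$

By (9), for fixed $K>0$,

$$L_t^\circ[(1+K\delta)\bar h]\le\epsilon-2K\delta HB/n+C\delta+O_K(\delta^2),$$

where $C$ does not depend on $K$. Choosing $K$ large gives a network with $L_t<\epsilon$ for small $t$, and $t\,r^*_{t,\epsilon}\le B+O(\delta_t)$.

**Step 2: lower bound.** Let $L_t[f]\le\epsilon$ and $h=tf$. Put

$$u_k=\mathbb E\,h(y_k+\sqrt tZ),\qquad J_k=\mathbb E\,\nabla h(y_k+\sqrt tZ)=t^{-1/2}\,\mathbb E\big[h(y_k+\sqrt tZ)Z^\top\big].$$

Bessel's inequality for the orthonormal functions $1,Z_1,Z_2$ gives

$$\sum_k\big(|u_k|^2/t+\|I+J_k\|^2\big)\le n\epsilon+O(t).$$

Hence, by (10),

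$$\Lambda(u,J)\ge HB+\tfrac12\sum_k\|J_k-J_k(h_*)\|^2-O(\sqrt t). \tag{13}$$

Write a representing measure of $h$ as $d\nu=-\omega\,d\sigma$, with $\sigma\ge0$ and $|\omega|=1$. Let $\bar\sigma$ be the product of $\sigma$ and the law of $Z$, and put $c'=c-\sqrt t\,w\cdot Z$. The line $(w,c')$ avoids the training set $\bar\sigma$-almost everywhere. By (ii) and Fubini's theorem,

$$\Lambda(u,J)=\int\omega\cdot g(w,c')\,d\bar\sigma . \tag{14}$$

Since $|g|\le H$, we conclude that $R[h]\ge B-O(\sqrt t)$. This proves the cost estimate. In particular, $r^*_{t,\epsilon}>0$ for small $t$.

**Step 3: the minimizer.** Consider a sequence of networks with bounded measures and bounded losses at times $t_i\to t>0$. Their integral terms are $O(|x|)$, so their affine parts are bounded too. For fixed $x$, the integrand in (3) is continuous and compactly supported. Weak-$*$ compactness therefore gives a subsequence that converges locally uniformly to a network. Total variation and loss are lower semicontinuous along it. So the infima defining $R$ and $r^*_{t,\epsilon}$ are attained.

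A minimizer has loss exactly $\epsilon$, since otherwise it could be scaled down. The midpoint of two distinct minimizers would be a minimizer of smaller loss. This gives uniqueness, and hence equivariance.

Mixing $f_t^*$ with the network of Step 1 gives strictly feasible networks of nearly optimal cost. They remain feasible at nearby times. Every subsequential limit of $f^*_{t_i}$ is therefore a minimizer at time $t$, which proves continuity. The bounds on measures and affine parts give the Lipschitz claim.

**Step 4: localization.** Now suppose also that $R[f]\le(1+\eta)r^*_{t,\epsilon}$, so that $R[h]\le B+O(\eta)$. Take $\sigma$ of mass $R[h]$. By (13) and (14),

$$\int\big(H-\omega\cdot g(w,c')\big)\,d\bar\sigma+\tfrac12\sum_k\|J_k-J_k(h_*)\|^2=O(\eta). \tag{15}$$

The event $c'<-\kappa$ has mass $O(t)$. So (iii) gives $\int D(w,c')\,d\bar\sigma=O(\eta)$.

Let $A_\gamma$ be the event that $S(w,c')=S_\gamma$ and $D(w,c')<1$. These events are disjoint, and the complement of their union has mass $O(\eta)$. On $A_\gamma$ we have $g=H\omega_\gamma+O(D)$, so $H-\omega\cdot g=\frac H2|\omega-\omega_\gamma|^2+O(D)$. Using also $\mathbb E|c-c'|\le\sqrt t\le\eta$, we obtain

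$$\int_{A_\gamma}\big(|(w,c)-\gamma|+|\omega-\omega_\gamma|^2\big)\,d\bar\sigma=O(\eta). \tag{16}$$

Let $\tilde h$ be the chord network with the affine part of $h$ and with $\tilde\nu_\gamma=-\int_{A_\gamma}\omega\,d\bar\sigma$. By (16),

$$|h(x)-\tilde h(x)|\le C\eta(1+|x|),\qquad J_k(\tilde h)=J_k+O(\eta),\qquad\tilde\nu_\gamma=-\bar\sigma(A_\gamma)\,\omega_\gamma+O(\sqrt\eta).$$

The integral term of $h$ is $O(1)$-Lipschitz, so $h(y_k)=u_k+O(\sqrt t)=O(\sqrt t)$. Hence $\tilde h(y_k)=O(\eta)$. By (15), $J_k(\tilde h)=J_k(h_*)+O(\sqrt\eta)$. An injective linear map on a finite-dimensional space is bounded below, so Lemma 7 shows that all coefficients of $\tilde h-h_*$ are $O(\sqrt\eta)$.

Thus $\tilde h-h_*$ is $O(\sqrt\eta)$-Lipschitz. It is also $O(\eta)$ on $P$, because it is affine on each edge and $O(\eta)$ at the vertices. Since $|x|\le C+\Delta(x)$, this proves (7).

Finally, take $m_\gamma(x)=\min\{\rho_\gamma,\ \bar\sigma(A_\gamma\cap\{w\cdot x>c\})\}$. We have $\bar\sigma(A_\gamma)=\rho_\gamma+O(\sqrt\eta)$, so (16) gives (11). If $|x|\le2$ and the indicators of $w\cdot x>c$ and $w_\gamma\cdot x>c_\gamma$ differ, then $3|(w,c)-\gamma|\ge|w_\gamma\cdot x-c_\gamma|$. Markov's inequality and (16) give (12). $\square$

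### D.2 The certificate on the circle

Take $h_*$ from Section 3. Then $\omega_\gamma=w_\gamma$, $B=n\rho$ and $V_*=\mu I$. With $y_k^\perp$ the unit tangent at $y_k$,

$$M_k=\alpha\,y_ky_k^\top+\beta\,y_k^\perp(y_k^\perp)^\top .$$

Choose $\zeta_k=(\alpha+\beta)y_k$ and $H=\max_\ell H_\ell$.

Condition (i) holds by Lemma 1. Condition (iv) holds because two chords ending at the same index have normals at angle $\theta$. The functional $\Lambda$ vanishes on affine maps because $\sum_k\zeta_k=0$ and $\sum_k\zeta_ky_k^\top=\sum_kM_k=\frac n2(\alpha+\beta)I$.

If $S=S(w,c)$ is empty or contains every index, then $g=0$. Otherwise $S$ consists of $\ell+1$ consecutive indices, with $0\le\ell\le n-2$. Rotate so that the corresponding points are $e((\ell-2i)\theta)$ for $0\le i\le\ell$. The summand of $g_S$ is $(\alpha+\beta)c\,y_k+\beta\big(y_k^\perp(y_k^\perp)^\top-y_ky_k^\top\big)w$, so

$$g_S(w,c)=(\alpha+\beta)\,c\,\frac{\sin(\ell+1)\theta}{\sin\theta}\,e(0)-\beta\,\frac{\sin2(\ell+1)\theta}{\sin2\theta}\,(w_1,-w_2).$$

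This is linear in $(w,c)$. Consider the three lines

$$\xi_1=(e(0),\cos\ell\theta),\qquad\xi_2=(e(0),\cos(\ell+2)\theta),\qquad\xi_3=(e(\theta),\cos(\ell+1)\theta).$$

With $\ell'=n-2-\ell$, substitution and (5) give

$$g_S(\xi_1)=H_\ell\,e(0),\qquad g_S(\xi_2)=-H_{\ell'}\,e(0),\qquad g_S(\xi_3)=\frac{\sin2(\ell+1)\theta}{2}\Big(\frac\alpha{\sin\theta},\frac\beta{\cos\theta}\Big).$$

The first identity completes (ii). The third gives $|g_S(\xi_3)|\le T/2$, with $T$ as in Appendix C.

By (8), $2H\ge\alpha+\beta+T\cos\theta$. Also $T\sin\theta=(\alpha^2+\beta^2\tan^2\theta)^{1/2}\le\alpha+\beta$. Therefore

$$\kappa_1:=H\cos\theta-T/2\ \ge\ \tfrac12(\alpha+\beta)(\cos\theta-\sin\theta)>0. \tag{17}$$

In particular, (8) gives $H_j\ge-T/2>-H$ for every $j$.

The line $(w,c)$ separates $e(\pm\ell\theta)$ from $e(\pm(\ell+2)\theta)$. Writing $w=e(\psi)$, this forces $\sin(\theta\pm\psi)\ge0$, so $|\psi|\le\theta$. By reflection, assume $\psi\ge0$. We also have

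$$\cos((\ell+2)\theta-\psi)\le c\le\cos(\ell\theta+\psi).$$

Put $\lambda_0=\sin(\theta-\psi)/\sin\theta$ and $\lambda_1=\sin\psi/\sin\theta$. The two bounds on $c$ are the offsets of $\lambda_0\xi_2+\lambda_1\xi_3$ and $\lambda_0\xi_1+\lambda_1\xi_3$, and both of these have normal $w$. So for some $s\in[0,1]$,

$$(w,c)=\lambda_0\big((1-s)\xi_1+s\xi_2\big)+\lambda_1\xi_3 .$$

Let $F(s)=H-|(1-s)H_\ell-sH_{\ell'}|\in[0,H]$. We have $\lambda_0+\lambda_1\cos\theta=\cos\psi\le1$ and $\lambda_0+\lambda_1\ge1$. The triangle inequality and (17) then give

$$H-|g(w,c)|\ \ge\ \lambda_0F(s)+\kappa_1\lambda_1\ \ge\ c_1\big(F(s)+\psi\big).$$

The function $F$ is concave and positive at $s=1/2$. It vanishes at $0$ only if $\ell\in\mathcal L$, and at $1$ only if $\ell'\in\mathcal L$. Call $\xi_1$ active in the first case and $\xi_2$ active in the second. It follows that $H-|g|$ is at least a constant times the distance from $(w,c)$ to the nearest active line, and at least a constant if neither is active.

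An active $\xi_1$ is the chord $\gamma$ with $S_\gamma=S$. An active $\xi_2$ has offset $-\cos\ell'\theta\le-c_0$, so it is at distance at least $c_0/2$ from every line with $c\ge-c_0/2$. This proves (iii) for small $\kappa$. Lemma 8 now gives claims 1 and 2.

### D.3 The zero set

The network $h_*$ vanishes at the vertices and is affine on the edges, so it vanishes on $P$. For $z\in P$ and $r\ge0$, put

$$\varphi_z(r)=z\cdot h_*(rz)=\mu|z|^2r-\sum_\gamma\rho_\gamma\,(w_\gamma\cdot z)\,(r\,w_\gamma\cdot z-c_\gamma)_+ .$$

Terms with $w_\gamma\cdot z\le0$ vanish, so $\varphi_z$ is concave. It equals $\mu|z|^2r$ for $r\le c_0$, and $\varphi_z(1)=0$. Hence, uniformly in $z$,

$$\varphi_z(r)\ge c_1\min(r,1-r)\quad(0\le r\le1),\qquad\varphi_z(r)\le-c_1(r-1)\quad(r\ge1). \tag{18}$$

So the zero set of $h_*$ is $P\cup\{0\}$. $\square$

## E Proof of Theorem 3

Put $t=e^{-2\tau}$ and $h_t=tf_t$, and let a dot denote $d/d\tau$. Then (2) becomes $\dot x=h_t(x)$. Also $\delta_t=2\sqrt\tau e^{-\tau}$, whose integral over $[\tau,\infty)$ is $O(\delta_t)$. Let $\Omega=\{|x|\ge c_0/2\}$, which contains $P$ in its interior.

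**Lemma 9.** *There is $\vartheta>0$ with the following property. Let $\xi$ be a locally Lipschitz curve on $[\tau_0,\infty)$ with $\xi(\tau_0)\in\Omega$. Suppose that, almost everywhere,*

$$|\dot\xi-h_*(\xi)|\le\vartheta\Delta(\xi)+\eta(\tau),\qquad0\le\eta(\tau)\le\vartheta .$$

*Then $\xi$ stays in $\Omega$, and*

$$\Delta(\xi(\tau))\le Ce^{-c_1(\tau-\tau_0)}\Delta(\xi(\tau_0))+C\int_{\tau_0}^\tau e^{-c_1(\tau-s)}\eta(s)\,ds,$$

$$\int_{\tau_0}^\infty|\dot\xi|\le C\Delta(\xi(\tau_0))+C\int_{\tau_0}^\infty\eta .$$

*Proof.* Near $\partial\Omega$ we have $h_*(\xi)=\mu\xi$, so $\xi\cdot\dot\xi>0$ there when $\vartheta$ is small. Thus $\xi$ stays in $\Omega$.

We have $h_*=-\nabla U$, where

$$U(x)=\tfrac12\sum_\gamma\rho_\gamma(w_\gamma\cdot x-c_\gamma)_+^2-\tfrac\mu2|x|^2+\text{const}.$$

Choose the constant so that $U=0$ on $P$. Since $\nabla U$ is Lipschitz and vanishes on $P$, we have $|\nabla U|\le C\Delta$ and $U\le C\Delta^2$. Since $\Delta(rz)\le|1-r|$ for $z\in P$, (18) gives $U\ge c_1\Delta^2$ everywhere and $|\nabla U|\ge c_1\Delta$ on $\Omega$.

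For small $\vartheta$, it follows that

$$\tfrac d{d\tau}\sqrt{U(\xi)}\le-c_1\sqrt{U(\xi)}+C\eta$$

almost everywhere. Grönwall's inequality gives the first bound. The second follows by integrating $|\dot\xi|\le C\Delta(\xi)+\eta$. $\square$

**Convergence.** Take a family as in the last claim of the theorem, with relative excess cost at most $\eta_t$, where $\delta_t\le\eta_t\to0$. By (7), Lemma 9 applies to every trajectory that reaches $\Omega$, provided $t_0$ is small. Such a trajectory has $\Delta(x_t)\to0$.

On the ball $|x|\le2c_0/3$, (11) and (12) give $\nabla h_t=\mu I+O(\sqrt{\eta_t})$. Two distinct trajectories staying in this ball would separate exponentially, which is impossible. So at most one trajectory avoids $\Omega$. This proves the last claim.

For the minimizers we may take $\eta_t=\delta_t$. Every trajectory that reaches $\Omega$ then has finite length and converges to a point of $P$.

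**Support.** Let $\Phi$ be the map $x_{t_0}\mapsto x_0$. By Lemma 9, convergence is uniform over bounded sets of starting points in $\Omega$. So $\Phi$ is continuous on $\Omega$.

For $x\in P$ we have $|\Phi(x)-x|\le C\delta_{t_0}$. When $t_0$ is small, $\Phi|_P$ is therefore homotopic to the identity in $\mathbb R^2\setminus\{0\}$. Its image then meets every ray from the origin, so $\Phi(P)=P$. The preimage of any neighborhood of a point of $P$ thus contains a non-empty open set, which has positive probability. This proves claim 1.

**No mass at the vertices.** By symmetry, it suffices to show that no trajectory starting off the horizontal axis converges to $y_0=(1,0)$. Suppose that one does. In the rest of this proof, $o(1)$ refers to $\tau\to\infty$.

Put $z=x-y_0=(z_1,z_2)$. By equivariance, the second component of $h_t$ vanishes on the axis. So we may assume $z_2>0$ throughout, and

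$$\dot z_2=\Theta(\tau)\,z_2,$$

where $\Theta$ is the average of $[\nabla h_t]_{22}$ over the vertical segment from the axis to $x$.

Apply (11) and (12) on this segment. Chords not passing through $y_0$ have $m_\gamma=\rho_\gamma\mathbf 1\{0\in S_\gamma\}+o(1)$. Chords passing through $y_0$ have $m_\gamma\le\rho_\gamma$. Hence

$$\Theta\ge[J_0(h_*)]_{22}-o(1)=-b-o(1).$$

So $z_2\ge e^{-(b+o(1))\tau}$. Since $b<1$, we get $\delta_t=o(|z|)$. This has two consequences:

- By (7), $\dot z=h_*(y_0+z)+o(|z|)$.
- By Lemma 9 started at time $\tau$, $|z|\le C(\Delta(x)+\delta_t)$. So $\Delta(x)\ge c_1|z|$ eventually.

Write $z=|z|e(\phi)$ with $\phi\in(0,\pi)$. By the second consequence, $\phi$ eventually stays a fixed distance from $\pi/2+\theta$, the direction of the edge from $y_0$ to $y_1$.

Near $y_0$,

$$h_*(y_0+z)=-\operatorname{diag}(a,b)\,z+\sum_{\ell\in\mathcal L}\rho_\ell\sum_\pm e(\pm\ell\theta)\,\min\{e(\pm\ell\theta)\cdot z,\,0\}.$$

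Therefore $\dot\phi=\frac12W(\phi)+o(1)$, where $W$ is the continuous function

$$W(\phi)=(a-b)\sin2\phi-\sum_\ell\rho_\ell\Big[\sin(2\phi+2\ell\theta)\mathbf 1\{\phi>\tfrac\pi2-\ell\theta\}+\sin(2\phi-2\ell\theta)\mathbf 1\{\phi>\tfrac\pi2+\ell\theta\}\Big].$$

On $(0,\pi/2)$ the bracket is non-positive and $a>b$, so $W>0$. On $[\pi/2,\pi)$, expand $a-b$ using (5). The coefficient of $\rho_\ell$ in $W$ becomes

$$\frac{\sin2\ell\theta\,\sin(2\phi-2\theta)}{\sin2\theta}\quad\text{if }\phi\le\tfrac\pi2+\ell\theta,\qquad\frac{\sin2(\ell-1)\theta\,\sin2\phi}{\sin2\theta}\quad\text{otherwise.}$$

Since $2\le\ell<n/2$, we conclude that $W>0$ on $(0,\pi/2+\theta)$ and $W<0$ on $(\pi/2+\theta,\pi)$.

So, at late times, an angle that is a fixed distance from $0$ and $\pi$ moves toward $\pi/2+\theta$ at a speed bounded below. It cannot do this forever while staying away from $\pi/2+\theta$. Hence $\phi\to0$ or $\phi\to\pi$.

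In a narrow cone around either direction, $h_*(y_0+z)=-\operatorname{diag}(a',b')z$ with $a'>b'$. Indeed, $a'-b'$ equals $a-b$ at $\phi=0$, and equals $\sum_\ell\rho_\ell\sin2(\ell-1)\theta/\sin2\theta$ at $\phi=\pi$.

The vertical segment eventually lies in this cone, at distance at least $c_1|z|$ from every chord. Since $\delta_t=o(|z|)$, (11) and (12) give $\dot z_2/z_2=-b'+o(1)$. The first consequence above gives $\dot z_1/z_1=-a'+o(1)$. Thus $z_2/|z_1|\to\infty$, which contradicts the convergence of $\phi$ to $0$ or $\pi$. This proves claim 2. $\square$

## F Proof of Theorem 4

It suffices to take a sequence of training sets $Y$ converging to the regular one and to prove the claim for all but finitely many terms. In this appendix, $o(1)$ refers to that sequence. A superscript $Y$ marks the perturbed objects, and $h_*$, $P$, $\Delta$ refer to the regular polygon. By Lemma 1, $\mathcal L=\{\ell,\ell+1\}$ and every $\rho_\gamma$ is positive. We use the same index pairs for the perturbed chords.

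**Step 1: chord networks interpolate arbitrary values.** Suppose scalars $s_k$ satisfy $\sum_ks_k(w_\gamma\cdot y_k-c_\gamma)_+=0$ for all $\gamma$. Consider the chords from $j$ to $j+\ell$, from $j+1$ to $j+\ell+1$, and from $j$ to $j+\ell+1$.

On the training set, their neurons vanish outside the window $\{j+1,\dots,j+\ell\}$. Inside the window, they equal the affine functions $w_\gamma\cdot x-c_\gamma$. These three affine functions are linearly independent, because the first and third lines are distinct and pass through $y_j$, while the second does not. Hence

$$\sum_{k=j+1}^{j+\ell}s_k\,(1,y_k)=0\qquad\text{for every }j.$$

Subtracting consecutive identities gives $s_j(1,y_j)=s_{j+\ell}(1,y_{j+\ell})$, so $s_j=0$. Thus $h\mapsto(h(y_k))_k$ is onto. It has a right inverse that stays bounded along the sequence.

**Step 2: a candidate.** Minimize $\sum_\gamma|\nu_\gamma|$ over perturbed chord networks, subject to

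$$h(y_k)=0\ \text{ for all }k,\qquad\sum_k\|I+J_k(h)\|^2\le n\epsilon .$$

By (9), $(1+s)h_*$ satisfies the inequality strictly on the regular set when $s>0$ is small. Transfer its coefficients to the perturbed chords and correct its values using Step 1. This shows that Slater's condition eventually holds, and that the optimal value is at most $B+o(1)$.

Minimizers $h^Y$ therefore exist and have bounded coefficients. Any subsequential limit $h$ is feasible for the regular set and has $\sum_\gamma|\nu_\gamma|\le B$. By (10) and (ii),

$$HB+\tfrac12\sum_k\|J_k(h)-J_k(h_*)\|^2\le\Lambda(h)=-H\sum_\gamma\omega_\gamma\cdot\nu_\gamma\le HB .$$

So $J_k(h)=J_k(h_*)$ and $\nu_\gamma\in\mathbb R\omega_\gamma$. Lemma 7 gives $h=h_*$. Hence eventually $\nu_\gamma^Y=-\rho^Y_\gamma\omega^Y_\gamma\ne0$, with $\omega_\gamma^Y\to\omega_\gamma$. This gives (iv).

**Step 3: its certificate.** The objective is differentiable at $h^Y$. Put $M_k^Y=I+J_k(h^Y)$. The Karush–Kuhn–Tucker conditions give vectors $\zeta_k'$ and a multiplier $\lambda\ge0$ such that every perturbed chord network $h$ satisfies

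$$-\sum_\gamma\omega_\gamma^Y\cdot\nu_\gamma=\sum_k\zeta_k'\cdot h(y_k)-\lambda\sum_k\langle M_k^Y,J_k(h)\rangle .$$

Taking $h=h^Y$ and using (9) gives $\lambda\to1/H$. So the inequality constraint is active, which gives (i). With $H^Y=1/\lambda$ and $\zeta_k^Y=\zeta_k'/\lambda$, the displayed identity is (ii). By Step 1, it also forces $\zeta_k^Y\to\zeta_k$.

For (iii), fix a proper non-empty set $S$ of consecutive indices. The lines that weakly separate $S$ from its complement lie in a fixed compact set, and their limits do the same for the regular polygon. Also $g_S^Y\to g_S$ uniformly on compact sets. Appendix D.2 bounds $g_S$ on all weakly separating lines. So $H^Y-|g_S^Y|$ is eventually bounded below by a positive constant on such lines with $c\ge-\kappa$, except on an arbitrarily small fixed neighborhood of $\gamma$ when $S=S_\gamma$.

In that neighborhood, use as coordinates the values $s_1,s_2$ of $w\cdot y-c$ at the two endpoints of the chord. They are smooth local coordinates on lines and depend smoothly on $Y$. The condition $S(w,c)=S_\gamma$ becomes $s_1,s_2>0$.

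The function $H^Y-|g^Y_{S_\gamma}|$ vanishes at $s=0$ by (ii). It converges in $C^1$ to its regular counterpart, whose two partial derivatives at $0$ are positive by (iii). So it is at least $c_1(s_1+s_2)$ on a fixed neighborhood of $0$ in the quadrant. Thus $h^Y$ is certified, and Lemma 8 applies to $Y$.

**Step 4: the dynamics.** Let $\Psi$ be linear on each cone spanned by two consecutive regular vertices, with $\Psi(e(2k\theta))=y_k$. Then $\Psi-\mathrm{Id}$ is $o(1)$-Lipschitz, so $\Psi$ is bi-Lipschitz, and $\Psi(P)=P^Y$. We claim that

$$|h^Y(\Psi\xi)-h_*(\xi)|\le o(1)\,\Delta(\xi)\qquad\text{uniformly in }\xi. \tag{19}$$

Let $\Delta_0(\xi)$ be the distance to the nearest regular vertex. The difference in (19) is $o(1)(1+|\xi|)$ everywhere. In a fixed neighborhood of each vertex, it is positively homogeneous about that vertex. So it is $o(1)\Delta_0(\xi)$ everywhere. This proves (19) on $\{\Delta\ge r'\Delta_0\}$ for any fixed $r'>0$.

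For small $r'$, the remaining set consists of $n$ thin neighborhoods of the open edges, which taper toward the vertices. Chords and radial rays meet the edges only at vertices, and at non-zero angles. So $\Psi$ is linear on each neighborhood, the neighborhood meets no regular chord, and its image eventually meets no perturbed chord. The difference in (19) is therefore affine there, has gradient $o(1)$, and vanishes on the edge. This proves (19).

Now fix $Y$ far enough along the sequence, and then take $t_0$ small. If $x$ is a trajectory of the exact minimizer for $Y$, then (7) and (19) show that $\xi=\Psi^{-1}x$ satisfies

$$|\dot\xi-h_*(\xi)|\le\vartheta\Delta(\xi)+C\delta_t$$

almost everywhere. So Lemma 9 applies to $\xi$ once it reaches $\Omega$.

If $\xi$ never reaches $\Omega$, then $x$ stays in $|x|\le2c_0/3$. There $\nabla h_t=\mu I+o(1)+O(\sqrt{\delta_t})$, so at most one trajectory does this. By Lemma 9, the terminal map in the coordinate $\xi$ takes values in $P$, is continuous on $\Omega$, and moves points of $P$ by $O(\delta_{t_0})$. The support argument of Appendix E uses only these three facts. Applying $\Psi$ gives $\operatorname{supp}\hat p_0=P^Y$. $\square$

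## G Proof of Theorem 5

The density $p_t$ is a product over the blocks $x^0,\dots,x^m$, and each block of the ESF depends only on the corresponding block of the input. Let $f=(f^1,\dots,f^m,f^0)$ be feasible. Put

$$\bar f^i(x^i)=\mathbb E[f^i(X_t)\mid X_t^i=x^i].$$

Consider a neuron with unit outer weight $\omega$ and unit inner weight $w$. In $\bar f^i$ it becomes an affine map plus a mixture of neurons of total cost at most $|\omega^i||w^i|$. By Cauchy–Schwarz, $\sum_i|\omega^i||w^i|\le1$. Therefore

$$\sum_iR[\bar f^i]\le R[f].$$

Let $L_t^i$ be the loss in block $i$. Orthogonality of conditional expectation gives

$$L_t[f]=\sum_iL_t^i[\bar f^i]+t\sum_i\mathbb E\big|f^i(X_t)-\bar f^i(X_t^i)\big|^2 .$$

By convexity, the planar network $\bar f=\frac1m\sum_{i=1}^m\bar f^i$ has loss at most $\epsilon/m$ and cost at most $R[f]/m$. So $R[f]\ge mR[f_t^*]$. The network in the theorem is feasible and attains this bound.

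If $f$ is any minimizer, then $\bar f=f_t^*$, whose loss is exactly $\epsilon/m$. All the loss inequalities above are then equalities. Hence $f^i=\bar f^i$ for every $i$, and $\bar f^0(x^0)=-x^0/t$. Strict convexity of the loss gives $\bar f^1=\dots=\bar f^m=f_t^*$.

The dynamics now decouples into independent blocks. The last block satisfies $x_t^0=\sqrt{t/t_0}\,x_{t_0}^0\to0$, and Theorem 3 applies to each of the others. $\square$
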